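\documentclass[preprint,12pt]{elsarticle}
\usepackage[left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{On the superexponential decay of the Euler-Bernoulli beam with boundary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a cantilever beam under a boundary control with memory, the free end being at rest before the initial time. If the kernel is non-negative and decays faster than every exponential, we prove that no non-trivial solution is $O(e^{-ct\log t})$ for all $c$, and that a solution faster than every exponential has exactly the rate $c$ of the kernel. Each $c>0$ is attained with a smooth, decreasing and convex kernel. For kernels which decay only exponentially the bound fails. We construct decreasing convex kernels for which a non-trivial solution vanishes after a prescribed time and, when the viscous coefficient is positive, others for which the data with superexponential decay are dense in a hyperplane.
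\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is concerned with the fastest decay that a single solution of a cantilever beam can have when the free end is damped by a control with memory. With all physical constants equal to one, the displacement obeys
\begin{equation}\label{beam}
u_{tt}(x,t)+u_{xxxx}(x,t)=0,\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0
\end{equation}
for $0<x<1$, $t>0$, and the shear force $\Gamma(t)=u_{xxx}(1,t)$ is given by
\begin{equation}\label{law}
\Gamma(t)=\gamma_0u_t(1,t)+\int_0^t\lambda(s)u_t(1,t-s)\dd s ,
\end{equation}
where $\gamma_0\ge0$ and $\lambda\in L^1(\R^+)$ is non-negative. We call this system, with data $u(\cdot,0)=u_0$ and $u_t(\cdot,0)=u_1$, \emph{problem $P$}. The integral in \eqref{law} stops at $t$ because the free end is assumed to be at rest for negative times. Any other past would act as an external force.

For $\lambda=0$ and $\gamma_0>0$ the system is exponentially stable \cite{Chen}, and Riesz bases of eigenfunctions for controls without memory are obtained in \cite{CM,GY}. Lazzari and Nibbi \cite{LN} considered kernels such that
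\begin{equation}\label{adm}
\lambda\in L^1(\R^+)\cap H^2(\R^+),\qquad \lambda'<0,\qquad \lambda''+k_0\lambda'\ge0\quad\text{for some }k_0>0,
\end{equation}
and the total energy $\psi=\psi_\Omega+\psi_b$, which in our setting reads
\begin{equation}\label{energy}
\begin{gathered}
\psi_\Omega(t)=\frac12\int_0^1\big(|u_t|^2+|u_{xx}|^2\big)\dd x,\qquad
\psi_b(t)=-\frac12\int_0^\infty\frac{|\partial_s\breve a^t(s)|^2}{\lambda'(s)}\dd s,\\
\breve a^t(s)=-\int_0^t\lambda(r+s)u_t(1,t-r)\dd r .
\end{gathered}
\end{equation}
They proved that $\psi$ decays exponentially if $\gamma_0>0$. By an argument of Murakami \cite{Mu} they also showed that one non-trivial solution with exponential decay forces the kernel to decay exponentially. Other results which pass from the decay of the kernel to that of the energy are in \cite{PK} and, for abstract systems, in the recent preprint \cite{Bo}.

We ask how far this correspondence extends beyond the exponential scale. Solutions which decay faster than every exponential are called \emph{small}. For linear autonomous equations with finite delay they vanish in finite time, by a theorem of Henry \cite{He} sharpened in \cite{VL}. Solutions which vanish in finite time also occur for the wave equation with an absorbing boundary \cite{Ma}; for superstable semigroups see \cite{CMP}. We know of no lower bound and no example of this kind for the beam with a memory of infinite length.

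Our first result is that the correspondence continues exactly up to the scale
\begin{equation}\label{scale}
e^{-ct\log t}
\end{equation}
and stops there. If $\lambda$ decays faster than every exponential, a small solution has the same rate $c$ in \eqref{scale} as the kernel, and this rate is finite. In particular, there is no small solution if $\lambda$ has Gaussian decay or compact support. The bound is optimal: for all $\gamma_0\ge0$ and $c>0$, some kernel satisfying \eqref{adm} and one of its solutions both have the rate $c$.

Slower kernels allow faster solutions. For all $\gamma_0\ge0$ and $T>0$ we find a kernel satisfying \eqref{adm}, comparable to an exponential, and a non-trivial solution whose total energy is zero from time $T$ on. Moreover, if $\gamma_0>0$, an arbitrarily small perturbation of a suitable exponential kernel makes the data of small solutions dense in a hyperplane of the energy space. These examples are extremal in two respects. The data of small solutions always lie in a closed hyperplane. Further, our kernels can be chosen monotone to any finite order, while a completely monotone kernel has no small solution.

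Section \ref{sec:lower} contains the lower bound. In Section \ref{sec:sharp} we prove its optimality and construct the solutions which vanish in finite time. Section \ref{sec:many} deals with the size of the set of small solutions.

\section{Lower bound}\label{sec:lower}

Let $V=\{w\in H^2(0,1);\ w(0)=w'(0)=0\}$. By a solution of problem $P$ we mean a real weak solution $u\in C([0,\infty);V)\cap C^1([0,\infty);L^2)$ such that $\psi_\Omega$ is bounded and $u(1,\cdot)\in H^1_{\rm loc}[0,\infty)$. This includes the strict solutions of \cite{LN} with null past. We write
\[
d(t)=u(1,t),\qquad v(t)=u_t(1,t),
\]
and denote by $C$ positive constants which may change from line to line.

Let $\varphi_n$, $n\ge1$, be the orthonormal clamped-free modes, $\varphi_n''''=\omega_n^2\varphi_n$. The frequencies are simple and $\sqrt{\omega_n}=(n-\frac12)\pi+o(1)$. Multiplication of the equation by $x\varphi_n'$ gives $\varphi_n(1)^2=4$, so we may take $\varphi_n(1)=2$. Put $\omega_{-n}=-\omega_n$ and, for $n\ne0$,
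\[
\alpha_n(t)=\int_0^1(u_t+i\omega_nu)\varphi_{|n|}\dd x,\qquad c_n=\alpha_n(0).
\]
Then, all sums being over $n\neq0$,
\begin{equation}\label{modes}
\alpha_n'=i\omega_n\alpha_n-2\Gamma,\qquad \sum|\alpha_n|^2=4\psi_\Omega,\qquad d=\sum\frac{\alpha_n}{i\omega_n}.
\end{equation}
The functions $v$ and $\Gamma$ have bounded primitives. Their Laplace transforms therefore exist for $\re z>0$ as improper integrals, and $\hat v=z\hat d-d(0)$. Setting
\[
Y(z)=\sum\frac{2}{z-i\omega_n},\qquad y(z)=\sum\frac{c_n}{z-i\omega_n},\qquad Z=\gamma_0+\hat\lambda,\qquad Q=1+YZ,
\]
we obtain from \eqref{law} and \eqref{modes}
\begin{equation}\label{basic}
\hat v=y-Y\hat\Gamma,\qquad \hat\Gamma=Z\hat v,\qquad Q\hat v=y .
\end{equation}

An interval of length $R$ contains at most $C(1+\sqrt R)$ of the $\omega_n$. If $\delta(z)$ is the distance from $z$ to the points $i\omega_n$, a dyadic summation gives
\begin{equation}\label{sum}
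\sum|z-i\omega_n|^{-1}\le C\big(\delta(z)^{-1}+\delta(z)^{-1/2}\big),
\end{equation}
and the same holds for any subfamily of these points. In particular $Q\to1$ uniformly as $\re z\to+\infty$. By \eqref{basic}, solutions are unique, and $y\not\equiv0$, $\hat v\not\equiv0$ for a non-trivial one.

Let $D(z)=\prod_{n\neq0}(1-z/(i\omega_n))$. The functions $DY$ and $Dy$ are entire. If $\delta(\zeta)\ge\delta_0>0$, the same count gives $\prod(1+R/|\zeta-i\omega_n|)\le e^{C\sqrt R}$, whence
\begin{equation}\label{prod}
|D(z)|+|DY(z)|+|Dy(z)|\le C|D(\zeta)|\,e^{C\sqrt{|z-\zeta|}},\qquad z\in\Cc,
\end{equation}
with $C$ depending only on $\delta_0$ and $\sup|c_n|$. Taking $\zeta=0$, we see that these three functions have order at most $1/2$.

\begin{definition}
A function $f$ \emph{decays superexponentially} if $\int_0^\infty e^{\xi t}|f(t)|\dd t<\infty$ for all $\xi>0$. Its \emph{rate} is then
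\[
\varrho(f)=\sup\Big\{c\ge0;\ \int_0^\infty e^{ct\log t}|f(t)|\dd t<\infty\Big\}\in[0,\infty].
\]
A solution is \emph{small} if it is non-trivial and $d$ decays superexponentially.
\end{definition}

Since $d^2\le C\psi_\Omega$, a non-trivial solution whose energy decays superexponentially is small. We shall use two elementary facts. From $\xi t-ct\log t\le ce^{\xi/c}$ we get, for $\xi\ge0$,
\begin{equation}\label{up}
0<c<\varrho(f)\quad\Longrightarrow\quad|\hat f(z)|\le\exp(Ce^{\xi/c})\ \text{ for }\re z\ge-\xi .
\end{equation}
Conversely, for $p=1$ or $p=2$,
\begin{equation}\label{down}
\|e^{\xi t}f\|_{L^p}\le\exp(C\xi e^{\xi/c})\ \text{ for all }\xi\ge1\quad\Longrightarrow\quad\varrho(f)\ge c .
\end{equation}
Indeed, the choice $\xi=c'\log t$ with $c'<c$ gives $\int_t^{t+1}|f|\le\exp(-c't\log t+o(t))$.

We also need a standard estimate for quotients.

\begin{lemma}\label{quot}
Let $f_1$, $f_2$ and $f_1/f_2$ be holomorphic near the disc $|z-z_0|\le R$, where $R\ge1$. If $|f_1|,|f_2|\le M$ on the disc and $f_2(z_0)\ne0$, then
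\[
\log|f_1/f_2|\le2R\log\big(M/|f_2(z_0)|\big)\qquad\text{for }|z-z_0|\le R-1 .
\]
\end{lemma}

\begin{proof}
On the boundary, the subharmonic function $\log|f_1/f_2|$ is at most $\log(M/|f_2|)$. The latter is non-negative and has mean at most $\log(M/|f_2(z_0)|)$. In the smaller disc the Poisson kernel is at most $2R$.
\end{proof}

Finally, recall that an entire function of exponential type zero with polynomial growth on a line is a polynomial (Phragm\'en-Lindel\"of, see \cite{Le}). For a small solution, $\hat v=z\hat d-d(0)$ is entire, is $O(1+|z|)$ for $\re z\ge0$, and tends to zero along the positive axis. Consequently
\begin{equation}\label{type}
\text{for a small solution, $\hat v$ is not of exponential type zero.}
\end{equation}

\begin{theorem}\label{lower}
Let $\gamma_0\ge0$ and let $\lambda\ge0$ decay superexponentially. If $u$ is a small solution of problem $P$, then
\[
\varrho(d)=\varrho(\lambda)<\infty .
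\]
\end{theorem}

\begin{proof}
Both $Z$ and $\hat v$ are entire, so $Q\hat v=y$ holds in the whole plane.

\emph{Step 1: $\varrho(d)\ge\varrho(\lambda)$.} Let $0<c<\varrho(\lambda)$ and fix $X\ge1$ such that $|Q|\ge1/2$ on $\re z=X$. Given $\xi\ge1$ and $\eta\in\R$, put
\[
z_0=X+i\eta,\qquad R=X+\xi+1,\qquad \Pi(z)=\prod_{|\omega_n-\eta|\le R+1}(z-i\omega_n).
\]
The product has at most $C\sqrt R$ factors, and $|\Pi(z_0)|\ge1$. By \eqref{sum}, the functions $\Pi$, $\Pi Y$ and $\Pi y$ are holomorphic and bounded by $e^{CR}$ on $|z-z_0|\le R$, uniformly in $\eta$. By \eqref{up}, Lemma \ref{quot} applies to $\hat v=\Pi y/(\Pi Q)$ with $M=\exp(Ce^{\xi/c})$. It gives
\[
|\hat v(-\xi+i\eta)|\le\exp(C\xi e^{\xi/c}).
\]
Since $\hat d=(\hat v+d(0))/z$, Plancherel's theorem yields a bound of the same form for $\|e^{\xi t}d\|_{L^2}$. Hence $\varrho(d)\ge c$ by \eqref{down}.

\emph{Step 2: $\varrho(\lambda)\ge\varrho(d)$.} Let $0<c<\varrho(d)$ and fix $z_0>0$ with $\hat v(z_0)\ne0$. We apply Lemma \ref{quot}, with $R=z_0+\xi+1$, to
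\begin{equation}\label{Zquot}
Z=\frac{Dy-D\hat v}{DY\hat v}.
\end{equation}
By \eqref{prod} and \eqref{up} we obtain $Z(-\xi)\le\exp(C\xi e^{\xi/c})$. As $\lambda\ge0$, this bounds $\|e^{\xi s}\lambda\|_{L^1}$, and so $\varrho(\lambda)\ge c$.

\emph{Step 3: $\varrho(d)<\infty$.} The product of the entire functions $\hat v$ and $DQ$ is $Dy$, which has order at most $1/2$. By Hadamard's factorization,
\[
\hat v=P_1e^{g},\qquad DQ=P_2e^{-g},
\]
where $g$ is entire and $P_1,P_2$ are products of genus zero and order at most $1/2$. Suppose that $\varrho(d)=\infty$. By \eqref{up} and Lemma \ref{quot}, applied to $\hat v/P_1$, we have $\re g\le C_\varepsilon e^{\varepsilon|z|}$ for all $\varepsilon>0$. By the Borel-Carath\'eodory inequality, $g$ is of exponential type zero.

For $\re z\ge0$ both $|\hat v|$ and $|DQ|$ are at most $Ce^{C\sqrt{|z|}}$. For large $|z|$ we also have $\log|P_j(z)|\ge-|z|^{3/4}$ outside the discs of radius $|\zeta|^{-1}$ about the zeros $\zeta\neq0$ of $P_j$ \cite[\S8.71]{Ti}. These radii have a finite sum, so that all distant components of the union of the discs have diameter less than one. The maximum principle, applied to $\pm\re g$ on these components, gives
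\[
|\re g(z)|\le C|z|^{3/4},\qquad \re z\ge1 .
\]
Therefore $g'=O(|z|^{3/4})$ on the line $\re z=2$. Being of type zero, $g'$ is constant, and the last estimate shows that this constant is zero. Then $\hat v$ has order at most $1/2$, against \eqref{type}.
\end{proof}

In terms of the energy, the theorem has the following immediate consequence.

\begin{corollary}
Let $\lambda\ge0$ decay superexponentially and let $u$ be any non-trivial solution of problem $P$. If $\varrho(\lambda)<\infty$, then
\[
\limsup_{t\to\infty}\frac{\log\psi_\Omega(t)}{t\log t}\ge-2\varrho(\lambda).
\]
If $\varrho(\lambda)=\infty$, then $\limsup_{t\to\infty}t^{-1}\log\psi_\Omega(t)>-\infty$.
\end{corollary}

Small solutions are also excluded for the classical relaxation kernels.

\begin{proposition}\label{cm}
If $\lambda\in L^1(\R^+)$ is completely monotone, problem $P$ has no small solution.
\end{proposition}

\begin{proof}
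By Bernstein's theorem, $Z(z)=\gamma_0+\int(z+\sigma)^{-1}\dd\mu(\sigma)$ with a positive measure $\mu$ on $(0,\infty)$. In each of the half-planes $\pm\im z>0$ the imaginary part of $Z$ has constant sign, so $Z$ is there a quotient of bounded holomorphic functions. By \eqref{prod} the same is true of $D$, $DY$, $Dy$, and hence of $\hat v=Dy/(D+DYZ)$.

By Krein's theorem \cite[Lecture 16]{Le}, an entire function with this property in both half-planes belongs to the Cartwright class. In particular it is of exponential type and its indicator vanishes in the two real directions. For a small solution the indicator of $\hat v$ is also non-positive in the two imaginary directions. The type is then zero, against \eqref{type}.
\end{proof}

\section{Optimality and extinction in finite time}\label{sec:sharp}

We prescribe the velocity of the free end, solve the beam equation backward from rest, and recover the kernel from the resulting force. The difficulty is to make this kernel positive, decreasing and convex on the whole half-line. We denote by $\Sc$ the space of restrictions to $[0,\infty)$ of real Schwartz functions, and by $*$ the convolution on the half-line.

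Let $e_j$, $j\ge1$, be the orthonormal modes of the beam clamped at $0$ and hinged at $1$, with $e_j''''=\nu_j^2e_j$ and $\nu_j=\beta_j^2$. Put $h(x)=(3x^2-x^3)/2$, $h_j=\int_0^1he_j\dd x$ and
\[
\kappa(r)=\frac32r^2+\sum_{j\ge1}h_j^2(1-\cos\nu_jr),\qquad K[\phi]=\int_0^\infty\kappa(r)\phi''(r)\dd r .
\]
The mode $e_j$ is a multiple of $\sin\beta_j(1-x)-\frac{\sin\beta_j}{\sinh\beta_j}\sinh\beta_j(1-x)$, and $\beta_j=(j+\frac14)\pi+o(1)$. Integration by parts gives $\nu_j^2h_j=e_j'''(1)$, so that $h_j^2\sim2/\beta_j^2$. Regarding the series as a Riemann sum in $\beta_j\sqrt r$, we find by dominated convergence
\begin{equation}\label{kappa}
\lim_{r\to0}\frac{\kappa(r)}{\sqrt r}=\frac2\pi\int_0^\infty\frac{1-\cos t^2}{t^2}\dd t=\sqrt{\frac2\pi},\qquad 0\le\kappa(r)\le C(\sqrt r+r^2).
\end{equation}

The next lemma reduces the problem to a scalar Volterra equation.

\begin{lemma}\label{transfer}
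Let $v,\ell\in\Sc$ and $b\in\R$ satisfy
\begin{equation}\label{volt}
v'+bv+\ell*v=0,\quad v(0)=1,\qquad\text{that is,}\qquad 1/\hat v=z+b+\hat\ell .
\end{equation}
Define $\gamma_0=K[v]$ and $\lambda(s)=-K[v*\ell(s+\cdot)]$. Then $\lambda\in\Sc$, and \eqref{beam}--\eqref{law} has a solution $u\in C^\infty([0,\infty);H^4)$ with $u_t(1,\cdot)=v$ and
\begin{equation}\label{tail}
\psi_\Omega(t)^{1/2}\le C\int_t^\infty(|v|+|v'|)\dd r .
\end{equation}
\end{lemma}

\begin{proof}
Differentiation under the integral sign shows that $\lambda\in\Sc$. Put $d(t)=-\int_t^\infty v$ and $u=d(t)h+\sum w_j(t)e_j$, where
\[
w_j(t)=h_j\int_0^\infty\cos(\nu_jr)v(t+r)\dd r=\frac{h_j}{\nu_j^2}\int_0^\infty(1-\cos\nu_jr)v''(t+r)\dd r .
\]
The series and its time derivatives converge in $H^4$. Since $w_j''+\nu_j^2w_j=-h_jv'$, the function $u$ satisfies \eqref{beam}, and $u(1,\cdot)=d$. Both $|w_j'|$ and $\nu_j|w_j|$ are at most $|h_j|\int_t^\infty|v'|$, which gives \eqref{tail}. The force is
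\[
u_{xxx}(1,t)=-3d(t)+\sum\nu_j^2h_jw_j(t)=K[v(t+\cdot)].
\]
For fixed $r$, the function $t\mapsto v(t+r)$ solves the equation in \eqref{volt} with right-hand side $-(v*\ell(t+\cdot))(r)$. By variation of constants,
\[
v(t+r)=v(t)v(r)-\int_0^tv(t-s)\,\big(v*\ell(s+\cdot)\big)(r)\dd s .
\]
Applying $K$ in the variable $r$, we obtain \eqref{law}.
\end{proof}

We start from explicit solutions of \eqref{volt}. They depend on a parameter $\theta\in[2,8]$, which will serve to adjust $\gamma_0$:
\begin{gather*}
\hat v_\theta(z)=\frac{(z+1)(z+\theta)}{(z+2)^3},\qquad
v_\theta(t)=e^{-2t}\Big(1+(\theta-3)t-\frac{\theta-2}2t^2\Big),\\
b=5-\theta,\qquad \ell_\theta(s)=\frac{e^{-s}+(\theta-2)^3e^{-\theta s}}{\theta-1}.
\end{gather*}
We now change them at large times, keeping the monotonicity of the kernel. Let
\[
\Lambda=-\frac{\rm d}{{\rm d}s}-\frac12,\qquad \|v\|_*=\sup_{t\ge0}e^{t/2}\big(|v|+|v'|+|v''|\big).
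\]
The second construction below is modelled on Dickman's function, whose Laplace transform is entire and has no zeros. Its positivity proof adapts the saddle point method used for that function \cite[Ch.~III.5]{Te}.

\begin{lemma}\label{scalar}
Let $m\ge2$ be an integer. For all large $\tau$ there are two families {\rm(A)} and {\rm(B)} of solutions $(v,\ell)\in\Sc\times\Sc$ of \eqref{volt}, indexed by $\theta\in[2,8]$, such that in both
\begin{enumerate}
\item[\rm(i)] $v$ is continuous in $\theta$ for the norm $\|\cdot\|_*$, and $\sup_\theta\|v-v_\theta\|_*\to0$ as $\tau\to\infty$;
\item[\rm(ii)] $\Lambda^j\ell>0$ on $[0,\infty)$ for $0\le j\le m+1$.
\end{enumerate}
In {\rm(A)}, $v(t)=0$ for $t\ge\tau$ and $e^s\ell(s)$ lies between two positive constants. In {\rm(B)}, $\varrho(\ell)=1/\tau$ and, for fixed $\tau$ and $t\to\infty$,
\begin{equation}\label{decayB}
|v(t)|+|v'(t)|+|\ell(t)|\le\exp\big(-\tau^{-1}t\log t+O(t)\big).
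\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ with $\chi=1$ on $[0,\frac34]$, $\chi>0$ on $[0,1)$ and $\chi=0$ on $[1,\infty)$. All estimates below are uniform in $\theta$.

\emph{Family {\rm(A)}.} We have $v_\theta=g'+g$, where $g(t)=e^{-2t}(t+\frac{\theta-2}2t^2)$. Put
\[
\tilde g(t)=(1-\chi(t/\tau))g(t),\qquad v=(g-\tilde g)'+(g-\tilde g).
\]
Then (i) holds and $v$ vanishes for $t\ge\tau$. Moreover
\[
\frac1{\hat v}-\frac1{\hat v_\theta}=\frac{E}{z+1},\qquad E=\frac1{\hat g-\hat{\tilde g}}-\frac1{\hat g}.
\]
In the half-plane $\re z\ge-3/2$ we have $|\hat g|^{-1}\le C(1+|z|)^2$, while $(1+|z|)^k\hat{\tilde g}\to0$ uniformly as $\tau\to\infty$, for each $k$. Hence $E$ is the transform of a smooth function $\epsilon$, zero for $s<0$, such that $e^{3s/2}\epsilon^{(j)}$ is bounded and tends to zero uniformly, for each $j$. So \eqref{volt} holds with
\[
\ell(s)=\ell_\theta(s)+e^{-s}\int_0^se^r\epsilon(r)\dd r ,
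\]
and $e^s\Lambda^j(\ell-\ell_\theta)\to0$ uniformly. Since $e^s\Lambda^j\ell_\theta\ge2^{-j}/7$, the remaining claims follow.

\emph{Family {\rm(B)}: definition and decay.} Put
\[
p(r)=1+e^{-(\theta-1)r}-3e^{-r},\qquad q(r)=\chi(r/\tau)e^{-r}p(r),\qquad n(r)=\big(1-\chi(r/\tau)\big)\frac{e^{-r}p(r)}r .
\]
For each $k$, $(1+|z|)^k\hat n\to0$ uniformly in $\re z\ge-1/2$ as $\tau\to\infty$. Therefore
\[
f=e^{-\hat n}/\hat v_\theta,\qquad \hat v=1/f,\qquad \hat\ell=f-z-b
\]
define $v,\ell\in\Sc$ satisfying \eqref{volt} and (i). The logarithmic derivative of $\hat v_\theta$ is the transform of $e^{-r}p(r)$, so that
\begin{equation}\label{logder}
-f'/f=\hat q .
\end{equation}
As $q$ is supported in $[0,\tau]$, the function $f$ is entire, has no zeros, and is positive on $\R$. In the time domain, \eqref{logder} reads
\[
tv=-q*v,\qquad s\ell=q'+bq+q*\ell .
\]
Thus $M(t)=\sup_{r\ge t}(|v(r)|+|\ell(r)|)$ satisfies $M(t)\le Ct^{-1}M(t-\tau)$ for $t>\tau$. Iteration gives \eqref{decayB} for $v$ and $\ell$, and the identity $tv'+v=-q(0)v-q'*v$ gives it for $v'$. In particular $f=z+b+\hat\ell$ in the whole plane.

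For large $\tau$ we have $q>0$ on $[\tau/2,\tau)$. Hence \eqref{logder} gives $\log f(-\xi)=e^{\tau\xi(1+o(1))}$ as $\xi\to\infty$. By \eqref{up}, $\varrho(\ell)\le1/\tau$, and equality holds by \eqref{decayB}.

It remains to prove (ii). With $R(s)=e^s\ell(s)$, this means that $(\frac12-\partial_s)^jR>0$.

\emph{Family {\rm(B)}: the range $s\le U\tau$, for any fixed $U$.} Let
\[
n_\tau(r)=(1-\chi(r))\frac{p(\tau r)}r,\qquad k_\tau=\sum_{l\ge1}\frac{(-1)^l}{l!}n_\tau^{*l},\qquad k(s)=\frac1\tau k_\tau\Big(\frac s\tau\Big).
\]
Then $\hat k(z)=e^{-\hat n(z-1)}-1$. With $R_\theta=e^s\ell_\theta$, the definition of $f$ gives
\[
R=R_\theta+k'+(b-1)k+R_\theta*k .
\]
The sum defining $k_\tau$ is locally finite, because $n_\tau=0$ on $[0,\frac34]$. So $k_\tau$ converges locally uniformly, with all derivatives, to the function $k_\infty$ obtained by replacing $p$ with $1$. In particular $k$ and its derivatives are $O(1/\tau)$ on $[0,U\tau]$. Setting $\rho(t)=1+\int_0^tk_\infty$, we obtain
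\[
R(s)=\frac{\rho(s/\tau)+(\theta-2)^3e^{-(\theta-1)s}}{\theta-1}+o(1),
\]
where the error and each of its derivatives tend to zero uniformly on $[0,U\tau]$.

As in \eqref{logder} we have $-\hat\rho'/\hat\rho=\hat\chi$, that is, $t\rho=\chi*\rho$. Since $\rho=1$ near $0$, this equation shows that $\rho$ has no first zero, so $\rho>0$. Hence, on $[0,U\tau]$ and for large $\tau$,
\[
\Big(\frac12-\partial_s\Big)^jR\ge\frac{2^{-j}}7\min_{[0,U]}\rho-o(1)>0 .
\]

\emph{Family {\rm(B)}: the range $s\ge U\tau$, with $U$ large but independent of $\tau$.} Put $p_\tau(r)=\chi(r)p(\tau r)$. For all large $\tau$, with constants independent of $\tau$,
\begin{equation}\label{ptau}
|p_\tau|\le C,\qquad \tfrac12\chi\le p_\tau\le2\chi\ \text{ on }[\tfrac14,1],\qquad \int_0^1r^{l-1}|p_\tau^{(l)}|\dd r\le C_l\quad(l\ge1).
\end{equation}
Our estimates will use only these properties of $p_\tau$, and so will be uniform in $\tau$. Let $\sigma=s/\tau\ge U$ and choose $\xi>0$ such that
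\[
\int_0^1e^{\xi r}p_\tau(r)\dd r=\sigma .
\]
This is possible for large $U$. Since $\sigma\le Ce^\xi$, we have $\xi\to\infty$ as $U\to\infty$. By \eqref{logder},
\[
G(\eta):=\frac{f(-1-(\xi-i\eta)/\tau)}{f(-1-\xi/\tau)}=\exp\int_0^1(e^{-i\eta r}-1)e^{\xi r}p_\tau(r)\frac{{\rm d}r}r .
\]
The polynomial part of $f$ is the transform of a distribution supported at $s=0$. Fourier inversion therefore gives
\begin{equation}\label{inv}
\Big(\frac12-\partial_s\Big)^jR(s)=\frac{f(-1-\xi/\tau)e^{-\xi\sigma}}{2\pi\tau^{j+1}}\int_\R\Big(\frac\tau2+\xi-i\eta\Big)^jG(\eta)e^{i\eta\sigma}\dd\eta ,
\end{equation}
where the integral is oscillatory and is defined through the integration by parts made below. Put $I_k=\int\eta^kG(\eta)e^{i\eta\sigma}\dd\eta$. We claim that
\begin{equation}\label{Ik}
\sqrt\sigma\,I_0\to\sqrt{2\pi},\qquad \sqrt\sigma\,I_k\to0\quad(k\ge1)\qquad\text{as }\xi\to\infty .
\end{equation}
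Split $I_k$ by a smooth partition of unity into a part supported in $|\eta|\le2$ and a part supported in $|\eta|\ge1$.

By \eqref{ptau}, the signed measures $\sigma^{-1}e^{\xi r}p_\tau\dd r$ have mass one, their negative parts tend to zero, and they concentrate at $r=1$. Now
\[
G(\eta)e^{i\eta\sigma}=\exp\int_0^1(e^{-i\eta r}-1+i\eta r)e^{\xi r}p_\tau(r)\frac{{\rm d}r}r .
\]
For $|\eta|\le2$ the modulus of this expression is at most $e^{-\sigma\eta^2/C}$, and at $\eta=t/\sqrt\sigma$ the expression tends to $e^{-t^2/2}$. By dominated convergence, the first part of $I_k$ satisfies \eqref{Ik}.

Let $|\eta|\ge1$. We use the bound $e^{\xi r}\le1+\xi re^{\xi/4}$ on $[0,\frac14]$, and $\int_{1/2}^{3/4}(1-\cos\eta r)\dd r\ge1/C$. They give
\[
\log|G(\eta)|=-\int_0^1(1-\cos\eta r)e^{\xi r}p_\tau\frac{{\rm d}r}r\le C\log(2|\eta|)+C\xi e^{\xi/4}-e^{\xi/2}/C .
\]
Further, $l$ integrations by parts in $r$ and \eqref{ptau} give
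\[
|(\log G)^{(l)}(\eta)|=\Big|\int_0^1e^{-i\eta r}r^{l-1}e^{\xi r}p_\tau(r)\dd r\Big|\le C_le^{2\xi}|\eta|^{-l},\qquad l\ge1 .
\]
For large $\xi$ it follows that
\[
|G^{(l)}(\eta)|\le C_l\,|\eta|^{C-l}\exp\big(2l\xi-e^{\xi/2}/C\big),
\]
with $C$ independent of $l$. We integrate by parts in $\eta$ a fixed number $l>k+C+1$ of times. The second part of $I_k$ becomes absolutely convergent, and is $o(\sigma^{-l})$. This proves \eqref{Ik}.

Expanding the power in \eqref{inv}, we see from \eqref{Ik} that the integral equals
\[
(\tau/2+\xi)^j\sqrt{2\pi/\sigma}\,(1+o(1)).
\]
It is therefore positive for $j\le m+1$ if $U$ is large. We fix such a $U$, and then take $\tau$ as large as the previous range requires.
\end{proof}

The function $\kappa$ oscillates, and there is no reason for the map $\ell\mapsto\lambda$ to preserve signs in general. We show that it does so on a short time scale. If $(v,\ell)$ solves \eqref{volt}, so does $(v(L\,\cdot),L^2\ell(L\,\cdot))$, with $Lb$ in place of $b$. For this pair Lemma \ref{transfer} gives
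\begin{equation}\label{scaled}
\gamma_0=L^{1/2}K_L[v],\qquad \lambda(s)=-L^{3/2}K_L[v*\ell(Ls+\cdot)],
\end{equation}
where $K_L$ is defined like $K$, with $\kappa_L(r)=\sqrt L\,\kappa(r/L)$ in place of $\kappa$. Let $K_\infty$ correspond to $\kappa_\infty(r)=\sqrt{2r/\pi}$. By \eqref{kappa},
\begin{equation}\label{kL}
|\kappa_L(r)-\kappa_\infty(r)|\le\varepsilon_L\sqrt r\,(1+r)^2,\qquad \varepsilon_L\to0\ \text{ as }L\to\infty .
\end{equation}
From $2\sqrt{\pi r}=\int_0^\infty(1-e^{-\xi r})\xi^{-3/2}\dd\xi$ we get
\begin{equation}\label{Kinf}
K_\infty[\phi]=\frac1{\pi\sqrt2}\int_0^\infty\big(\phi(0)-\xi\hat\phi(\xi)\big)\frac{{\rm d}\xi}{\sqrt\xi}.
\end{equation}
In particular $K_\infty[e^{-at}]=\sqrt{a/2}$. Differentiating this identity in $a$ at $a=2$, we find
\begin{equation}\label{Kv}
K_\infty[v_\theta]=1-\frac{\theta-3}4+\frac{\theta-2}{32}=\frac{54-7\theta}{32}.
\end{equation}

\begin{lemma}\label{cone}
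There are $\varepsilon,L_0,C>0$ with the following property. Let $L\ge L_0$, and let $v\in\Sc$ satisfy $\|v-v_\theta\|_*\le\varepsilon$ for some $\theta\in[2,8]$. Then, for every $\mu\in\Sc$ with $\mu\ge0$ and $\Lambda\mu\ge0$,
\[
\mu(1)/C\le-K_L[v*\mu]\le C\mu(0).
\]
\end{lemma}

\begin{proof}
Let $I=\int_0^1\mu(r)r^{-1/2}\dd r$. As $e^{r/2}\mu(r)$ is non-increasing, we have
\[
2\mu(1)\le I\le2\mu(0),\qquad \int_0^\infty\mu(r)\,r^{-1/2}(1+r)^3\dd r\le CI .
\]
Since $\mu'\le0$, an integration by parts gives $\int_0^\infty|\mu'|\sqrt r(1+r)^2\dd r\le CI$. For any $w\in\Sc$ we have $(w*\mu)''=w(0)\mu'+w'(0)\mu+w''*\mu$, and therefore
\[
\int_0^\infty|(w*\mu)''|\sqrt r\,(1+r)^2\dd r\le C\|w\|_*I .
\]
With \eqref{kL} this proves the upper bound, and also that
\[
|K_L[v*\mu]-K_\infty[v_\theta*\mu]|\le C(\varepsilon_L+\varepsilon)I .
\]
Now $\hat v_\theta>0$ on $\R^+$ and $\hat v_\theta(\xi)\ge1/(C\xi)$ for $\xi\ge1$. By \eqref{Kinf},
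\[
-K_\infty[v_\theta*\mu]=\frac1{\pi\sqrt2}\int_0^\infty\sqrt\xi\,\hat v_\theta\hat\mu\dd\xi\ge\frac1C\int_0^1\mu(r)\int_1^\infty\frac{e^{-\xi r}}{\sqrt\xi}\dd\xi\dd r\ge\frac IC .
\]
The lower bound follows for $\varepsilon$ small and $L_0$ large.
\end{proof}

We can now show that Theorem \ref{lower} is optimal, and that it fails when the kernel decays only exponentially.

\begin{theorem}\label{sharp}
Let $\gamma_0\ge0$, $k_0>0$ and an integer $m\ge2$ be given. In each of the following statements the kernel belongs to $\Sc$, satisfies \eqref{adm} with this $k_0$, and $(-1)^j\lambda^{(j)}>0$ for $0\le j\le m$.
\begin{enumerate}
\item[\rm(a)] For every $c>0$ there are a superexponentially decaying kernel and a small solution of problem $P$ such that
\[
\varrho(\lambda)=\varrho(d)=c,\qquad \psi_\Omega(t)\le\exp\big(-2ct\log t+O(t)\big).
\]
\item[\rm(b)] For every $T>0$ there are a kernel, lying between two positive multiples of a decreasing exponential, and a non-trivial solution of problem $P$ such that $\psi(t)=0$ for all $t\ge T$.
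\end{enumerate}
Both solutions belong to $C^\infty([0,\infty);H^4)$.
\end{theorem}

\begin{proof}
For (a) we use family (B) and $L=c\tau$. For (b) we use family (A) and $L=\tau/T$. As $\tau\to\infty$, the continuous function $\theta\mapsto K_L[v]$ converges uniformly to \eqref{Kv}, which equals $5/4$ at $\theta=2$ and $-1/16$ at $\theta=8$. For large $\tau$ we can therefore choose $\theta$ so that $K_L[v]=\gamma_0/\sqrt L$. We also take $\tau$ so large that Lemma \ref{cone} applies and $L\ge2k_0$.

Define $\lambda$ by \eqref{scaled}. For $j\le m$ and $s\ge0$, Lemma \ref{scalar}(ii) allows us to take $\mu=(\Lambda^j\ell)(Ls+\cdot)$ in Lemma \ref{cone}. We obtain
\[
\Big(-\frac{\rm d}{{\rm d}s}-\frac L2\Big)^j\lambda(s)=-L^{j+3/2}K_L[v*\mu]>0 .
\]
The functions $(-1)^j\lambda^{(j)}$ and $\lambda''+k_0\lambda'$ are non-trivial combinations of these with non-negative coefficients, and so are positive. For $j=0$ the lemma also gives
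\[
\ell(Ls+1)/C\le L^{-3/2}\lambda(s)\le C\ell(Ls).
\]
Lemma \ref{transfer} provides a solution with $u_t(1,t)=v(Lt)$, which is non-trivial because $v(0)=1$.

In case (a) we conclude that $\varrho(\lambda)=L/\tau=c$. The bound on $\psi_\Omega$ follows from \eqref{tail} and \eqref{decayB}, and $\varrho(d)=c$ by Theorem \ref{lower}.

In case (b) the kernel is comparable to $e^{-Ls}$, and $u(\cdot,t)=0$ for $t\ge T$ by \eqref{tail}. For such $t$, \eqref{law} and \eqref{energy} give $\breve a^t(s)=-\Gamma(t+s)=0$. Thus $\psi_b(t)=0$ as well.
\end{proof}

\section{The set of small solutions}\label{sec:many}

Theorem \ref{sharp} gives one small solution for each kernel. We now show that they can be much more numerous, even arbitrarily close to an exponential kernel, which has none by Proposition \ref{cm}.

We say that the data $(u_0,u_1)\in V\times L^2$ are \emph{regular} if $u_0''$ and $u_1$ belong to $C_c^\infty(0,1)$. Regular data form a dense subspace of $V\times L^2$, so those lying in a closed hyperplane are dense in it. For each $\xi_0>0$, the equation $y(-\xi_0)=0$ defines such a hyperplane.

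\begin{theorem}\label{many}
Let $\gamma_0>0$. Let $a>0$ be small enough, and let $b>0$ be small enough depending on $a$. There is $\xi_0>0$ such that, for every integer $m\ge2$ and every $\varepsilon>0$, one can find a kernel $\lambda\in C^m[0,\infty)$ satisfying \eqref{adm} and
\begin{equation}\label{close}
(-1)^j\lambda^{(j)}(s)>0,\qquad\Big|\frac{{\rm d}^j}{{\rm d}s^j}\big(\lambda(s)-be^{-as}\big)\Big|\le\varepsilon e^{-2as},\qquad 0\le j\le m,
\end{equation}
with the following property. Non-zero regular data give a small solution of problem $P$ if and only if $y(-\xi_0)=0$, and in that case $\psi(t)=O(e^{-\xi t})$ for every $\xi>0$.
\end{theorem}

The idea is to cancel all the zeros of $Q$ but one by interpolation, as in the classical design of stabilizing feedbacks \cite{YBL}. The interpolation series is made convergent by a multiplier, as in the moment method \cite{FR}.

\begin{proof}
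\emph{Step 1: the exponential kernel.} Put $Z_0=\gamma_0+b/(z+a)$ and $Q_0=1+YZ_0$, allowing $b=0$ for the moment. By \eqref{sum} there is $R_0>2\gamma_0$ such that
\begin{equation}\label{Q0}
|Q_0(z)|\ge1/2\qquad\text{if $\delta(z)\ge R_0$ and $|z|$ is large.}
\end{equation}
The gaps between the $\omega_n$ tend to infinity. So \eqref{sum} also gives $wQ_0(i\omega_n+w)\to w+2\gamma_0$ as $|n|\to\infty$, locally uniformly in $w$. By Hurwitz's theorem, all but finitely many zeros of $Q_0$ form a sequence of simple zeros $z_n$, with
\begin{equation}\label{zn}
z_n-i\omega_n\to-2\gamma_0,\qquad Q_0'(z_n)\to-\frac1{2\gamma_0},\qquad Y(z_n)\to-\frac1{\gamma_0}.
\end{equation}

Since $\re Y$ has the sign of $\re z$, the function $1+\gamma_0Y$ has no zero with $\re z\ge0$. By the case $b=0$ of what precedes, $H=Y/(1+\gamma_0Y)$ is holomorphic and bounded in $\re z\ge-3a$ if $a$ is small. Take $b>0$ such that $b|H|<a/2$ there, and consider the entire functions
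\[
F=(z+a)DQ_0=D(1+\gamma_0Y)(z+a+bH),\qquad N=(z+a)DY .
\]
By Rouch\'e's theorem, $F$ has exactly one zero $-\xi_0$ in $\re z\ge-3a$. It is simple and real, and $0<|\xi_0-a|<a/2$. Let $\mathcal Z$ be the set of the other zeros. It is symmetric under conjugation, $\sum_{\mathcal Z}|\zeta|^{-1}<\infty$, and $N$ does not vanish on it.

\emph{Step 2: the kernel.} Take a real $\phi\in C_c^\infty(0,1)$ of Gevrey order $4/3$ with $\int\phi=1$. Then $|\hat\phi(z)|\le C_\xi e^{-|z|^{2/3}}$ for $\re z\ge-\xi$. For $\tau\ge1$ and $\zeta\in\mathcal Z$ put
\[
E_\zeta(z)=(2+|\zeta|)^{-\tau(z-\zeta)}\hat\phi(z-\zeta),\qquad J_\zeta=FE_\zeta P_\zeta ,
\]
where $P_\zeta$ is the principal part of $1/(FNE_\zeta)$ at $\zeta$. The function $J_\zeta$ is entire, and for a simple zero
\[
J_\zeta(z)=\frac{F(z)E_\zeta(z)}{(z-\zeta)F'(\zeta)N(\zeta)} .
\]
Let $W$ be any of the functions $F$, $N$ and $(z+a)D$. By \eqref{prod}, $|W(z)|\le C|\zeta D(\zeta)|e^{C\sqrt{|z-\zeta|}}$. By the maximum principle the same bound holds for $F(z)/(z-\zeta)$. At the points $z_n$, both $|F'(\zeta)|$ and $|N(\zeta)|$ are at least $|\zeta D(\zeta)|/C$, by \eqref{zn}. At the finitely many other points, the coefficients of $P_\zeta$ are polynomials in $\tau$. Hence, for some fixed $l$,
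\begin{equation}\label{WJ}
|W(z)J_\zeta(z)|\le C_\xi\,\tau^l(2+|\zeta|)^{\tau(\xi-3a)}e^{-\frac12|z-\zeta|^{2/3}},\qquad\re z\ge-\xi .
\end{equation}

The ratio of $2+|z|$ and $2+|\zeta|$, in either order, is at most $1+|z-\zeta|$. So \eqref{WJ} shows that $J=\sum_{\mathcal Z}J_\zeta$ is entire and that $WJ$ is polynomially bounded in every half-plane $\re z\ge-\xi$. By symmetry, $J$ is real on $\R$. For $\xi=2a$ we obtain
\[
\sup_{\re z\ge-2a}(1+|z|)^{m+2}|WJ|\le C\tau^l\sum_{\mathcal Z}(2+|\zeta|)^{m+2-a\tau}\longrightarrow0\qquad\text{as }\tau\to\infty .
\]
For large $\tau$ the function $B=1-NJ$ therefore satisfies $|B|\ge1/2$ in $\re z\ge-2a$. We define the kernel by
\[
\hat\lambda=\frac b{z+a}+\frac{FJ}B .
\]
Inversion along $\re z=-2a$ gives the second inequality in \eqref{close}, with $\varepsilon$ as small as we wish. For small $\varepsilon$ it implies the first one, and also \eqref{adm} with $k_0=a/2$.

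Since $YF=NQ_0$, the new characteristic function is $Q=Q_0/B$. By the choice of $P_\zeta$, the function $1/(FN)-J/F$ is holomorphic at each $\zeta\in\mathcal Z$. Hence the only pole of $B/F$ is $-\xi_0$, and this pole is simple.

\emph{Step 3: the solutions.} Equations \eqref{basic} are equivalent to
\begin{equation}\label{vG}
\hat v=\frac{yB}{Q_0}=(z+a)\,Dy\,\frac BF,\qquad \hat\Gamma=Z_0\hat v+(z+a)DJ\,y .
\end{equation}
If $y(-\xi_0)\ne0$, then $\hat v$ has a pole and the solution is not small. Suppose that $y(-\xi_0)=0$. Then both functions in \eqref{vG} are entire, the second because $\hat v(-a)=0$.

For regular data the $c_n$ decrease rapidly. The sum $\sum(i\omega_n)^kc_n$ equals $\pm u_1^{(2k)}(1)$ for even $k\ge0$ and $\pm u_0^{(2k+2)}(1)$ for odd $k$, and so it vanishes. Consequently, for every $k$,
\[
y(z)=z^{-k}\sum\frac{(i\omega_n)^kc_n}{z-i\omega_n}=O(|z|^{-k})\qquad\text{when }\delta(z)\ge R_0 .
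\]
We combine this with \eqref{Q0}, the polynomial bounds of Step 2, and the maximum principle in the discs $|z-i\omega_n|\le R_0$. It follows that the functions \eqref{vG} decrease rapidly in every half-plane $\re z\ge-\xi$. They are therefore the transforms of smooth functions $v$ and $\Gamma$ which, with all their derivatives, are $O(e^{-\xi t})$ for every $\xi$.

As $y-Y\hat\Gamma=\hat v$ has no poles, $2\hat\Gamma(i\omega_n)=c_n$. So the solution of the modal equations \eqref{modes} is
\[
\alpha_n(t)=2\int_t^\infty e^{i\omega_n(t-s)}\Gamma(s)\dd s,\qquad|\alpha_n(t)|\le\frac4{|\omega_n|}\int_t^\infty|\Gamma'|\dd s .
\]
The velocity of the free end in this motion has transform $y-Y\hat\Gamma$, and so equals $v$. We have thus found the solution of problem $P$, and $\psi_\Omega=O(e^{-2\xi t})$. Finally, for $\xi>a$,
\[
\partial_s\breve a^t(s)=-(\Gamma-\gamma_0v)'(t+s)+\lambda(0)v(t+s)+\int_0^s\lambda'(s-r)v(t+r)\dd r=O(e^{-\xi t-as}).
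\]
Since $-\lambda'\ge e^{-as}/C$, we also have $\psi_b=O(e^{-2\xi t})$.
\end{proof}

The constants in this decay estimate depend on higher norms of the data, and no uniformity on bounded sets of the energy space is asserted.

We end by showing that one linear condition on the data is unavoidable. As in \cite{LN,Mu}, the argument rests on Landau's theorem: if the Laplace transform of a non-negative function has a finite abscissa of convergence, it is singular at that real point \cite[Ch.~II, Th.~5b]{Wi}.

\begin{proposition}
For every $\gamma_0\ge0$ and every non-negative $\lambda\in L^1(\R^+)$, the data of the small solutions of problem $P$ lie in a closed hyperplane of $V\times L^2$.
\end{proposition}

\begin{proof}
We may assume that a small solution exists. Then $\lambda\not\equiv0$ by Proposition \ref{cm}, and \eqref{Zquot} extends $Z$ to a meromorphic function in the plane. Let
\[
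a=\sup\Big\{\xi;\ \int_0^\infty e^{\xi s}\lambda(s)\dd s<\infty\Big\}.
\]
If $a$ is finite, $-a$ is a pole of $Z$ by Landau's theorem. In particular $a>0$, since $Z$ is bounded for $\re z>0$.

As $Y$ is odd, $Q(-\xi)=1-Y(\xi)Z(-\xi)$. This function is continuous on $[0,a)$ and equals $1$ at $\xi=0$. It tends to $-\infty$ as $\xi\to a$. For finite $a$ this is due to the pole. For $a=\infty$ it holds because $Z(-\xi)$ grows at least exponentially, while $Y(\xi)\ge4\xi/(\xi^2+\omega_1^2)$. Hence $Q(-\xi_0)=0$ for some $\xi_0>0$ which depends only on $\gamma_0$ and $\lambda$. Every small solution then satisfies $y(-\xi_0)=Q(-\xi_0)\hat v(-\xi_0)=0$.
\end{proof}

\end{document}
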